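# "Whom Do Your Friends Know?": A Sharp Friendship Paradox for Groups, with Consequences for Network Polling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the friendship paradox for samples of many individuals. On average, a random friend of a random person knows at least as many people as a random person does. We ask whether $s$ such friends *together* know as many people as $s$ random persons. In a graph with $n$ nodes and maximum degree $\Delta$, they do whenever $(s+1)\Delta\le n$, and this threshold is asymptotically sharp. Beyond it the paradox can fail, but only by a bounded factor. The worst ratio over all graphs tends to an explicit constant $c_*\approx0.8532$ as $s\to\infty$, and we determine the entire extremal curve. No positive constant exists for random walks of two or more steps, or for degree-proportional sampling. For neighborhood expectation polling with independent labels, we show that averaging the answers of friends can be polynomially worse than averaging those of uniform respondents. A poll that counts each friend once is within a constant factor of every linear unbiased poll of uniform respondents, on every graph and at every budget.

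**Index Terms:** friendship paradox, opinion polling, graph sampling, coverage, one-hop seeding, random walks

## 1 Introduction

This paper concerns how much of a social network is visible to a random sample of its members. In the neighborhood expectation polling (NEP) of Nettasinghe and Krishnamurthy [1], each respondent reports the fraction of her friends who hold a given opinion. Their algorithms recruit friends of random individuals, since such respondents see more opinions. A poll, however, depends on what its respondents see jointly, and popular people may all know the same people.

Let $G=(V,E)$ be a simple undirected graph with $n$ nodes, none isolated. Node $v$ has neighborhood $\mathcal N(v)$ and degree $d(v)\le\Delta$. As in [1], $X$ is a uniform node, $Z$ is a uniform neighbor of a uniform node, and $Y$ is a node drawn with probability proportional to its degree. For a random node $U$ and a sampling budget $s$, take independent copies $U_1,\dots,U_s$ and put
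$$C_U=\bigcup_{i=1}^s\mathcal N(U_i),\qquad r_U(s)=\frac{\mathbb E|C_U|}{n}.$$
We call $r_U(s)$ the *reach* of the sample.

**Problem Definition.** Determine how small $r_Z(s)$ can be in terms of $r_X(s)$, over all graphs, in two cases:

- Case 1: the budget is at most about $n/\Delta$.
- Case 2: the budget is arbitrary.

### 1.1 Context

**Why does the usual paradox not settle this?** For $s=1$, the inequalities $r_Y\ge r_X$ and $r_Z\ge r_X$ are the two standard friendship paradoxes. They compare degrees, whereas the reach of a larger sample also depends on overlaps. We will see that $Y$ and $Z$ then behave very differently.

**Why does reach matter for polling?** Suppose the labels are independent with variance $\sigma^2$. A weighted average of the labels in $C_U$ has conditional variance at least $\sigma^2/|C_U|$, however large the respondents' degrees are.

### 1.2 Main Results and Organization

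- In Case 1, $r_Z(s)\ge r_X(s)$ (Theorem 2).
- In Case 2, $r_Z(s)\ge\max\{\frac34,\frac{s}{s+1}c_*\}\,r_X(s)$, where
$$c_*=\inf_{0<m<1,\ \tau>0}\frac{1-me^{-m\tau}}{1-me^{-\tau}}. \tag{1}$$
The constant $c_*$ is optimal. We also find the asymptotically optimal bound at each value of $r_X$ (Theorem 3).
- Every longer walk, and also $Y$, can lose an unbounded factor (Theorem 4).
- Theorem 3 of [1] asserts that, for independent labels, friend-based NEP never has larger error than NEP with uniform respondents. We prove this for $(s-1)\Delta\le n$ and show that it is false in general (Theorem 5). A modified poll restores the guarantee at every budget, up to a constant (Theorem 7 and Corollary 8).

Numerically, $c_*\approx0.8532$, attained near $m=0.471$ and $\tau=1.123$. No proof uses these numerical values.

**Organization:** Sec. 2 proves the underlying inequality. Sec. 3 applies it to reach, and Sec. 4 treats polling. Sec. 5 discusses extensions and open questions.

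**Notation:** $A$ is the adjacency matrix, $D$ is the diagonal degree matrix, and $\mathcal A=D^{-1/2}AD^{-1/2}$. We write $e(B,B')$ for the number of ordered adjacent pairs in $B\times B'$. A sum over $(u,v)$ runs over ordered adjacent pairs.

### 1.3 Related Work

The friendship paradox is due to Feld [2]. Cao and Ross [3] proved that $d(Z)$ stochastically dominates $d(X)$. Kramer, Cutler and Radcliffe [4] extended the comparison of means to walks of every length. Louvaris and Trevezas [5] give stochastic dominance at every length, in a more general signed setting. These results concern a single sampled node. See [6] for a recent survey.

For larger samples, Lattanzi and Singer [7] compare the degrees of random nodes and their neighbors in power-law models. Sampling copies of $Z$ is also known as one-hop seeding. Eckles et al. [8] noted its lack of theoretical guarantees under contagion models, and the reanalysis of field experiments in [9] found it no more effective than uniform seeding. We know of no earlier comparison of $r_Z(s)$ and $r_X(s)$, up to a constant, that holds for all graphs and budgets.

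Polling through neighborhoods was analyzed in [10]. Remark 2 of [1] mentions the union of the respondents' neighborhoods as an objective for deterministic selection on a known graph. Here we study that union under the random sampling rules of [1].

## 2 What Is the Friendship Paradox for a Group?

Define
$$\rho(v)=n\,\mathbb P(Z=v)=\sum_{u\in\mathcal N(v)}\frac1{d(u)},$$
a quantity also used in [11]. Put $t=s/n$ and
$$x_u=t\,d(u),\qquad y_u=t\sum_{v\in\mathcal N(u)}\rho(v).$$
These are the expected numbers of samples adjacent to $u$ under $X$ and under $Z$. Hence
$$r_X(s)=\frac1n\sum_u\varphi_s(x_u),\qquad r_Z(s)=\frac1n\sum_u\varphi_s(y_u),\qquad \varphi_s(x)=1-\Big(1-\frac xs\Big)_+^s. \tag{2}$$
The function $\varphi_s$ is concave and nondecreasing. With $\varphi(x)=1-e^{-x}$, the standard estimate $0\le\varphi_s(x)-\varphi(x)\le x^2e^{-x}/s$ and the inequality $x^2\le e^x-1$ give
$$\varphi\le\varphi_s\le(1+1/s)\varphi. \tag{3}$$

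The usual paradox says that $\sum y_u\ge\sum x_u$. For groups we need such a comparison after applying a concave function. The next lemma reduces it to a scalar inequality.

**Lemma 1.** Let $h:[0,\infty)\to[0,\infty)$ be concave. Suppose that numbers $g_u\in\mathbb R$ and $\lambda_u\ge0$ satisfy

- (a) $\lambda_u\le\lambda_v$ whenever $d(u)\le d(v)$;
- (b) $h(mx_u)\ge g_u+\lambda_u(1-1/m)$ for all $u$ and all $m>0$.

Then $\sum_uh(y_u)\ge\sum_ug_u$.

*Proof.* For $z\ge0$ let $\Psi(z)=\inf_{y>0}\{h(y)+z/y\}$. This function is finite, and it is concave as an infimum of affine functions. Condition (b) says that $\Psi(\lambda_ux_u)\ge g_u+\lambda_u$.

The number $y_u$ is the average of $x_u\rho(v)$ over $v\in\mathcal N(u)$. By Jensen's inequality and the definition of $\Psi$,
$$\sum_uh(y_u)\ge\sum_{(u,v)}\frac{h(x_u\rho(v))}{d(u)}\ge\sum_{(u,v)}\frac{\Psi(\lambda_vx_u)-\lambda_v/\rho(v)}{d(u)}=\sum_{(u,v)}\frac{\Psi(\lambda_vx_u)}{d(u)}-\sum_v\lambda_v. \tag{4}$$
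Consider an edge with $d(u)\le d(v)$, so that $\lambda_u\le\lambda_v$. Then
$$\frac{\Psi(\lambda_vx_u)-\Psi(\lambda_ux_u)}{d(u)}\ge\frac{\Psi(\lambda_vx_v)-\Psi(\lambda_ux_v)}{d(v)}.$$
Indeed, if $\lambda_u<\lambda_v$, each side is $t(\lambda_v-\lambda_u)$ times the slope of a chord of $\Psi$. Moving both endpoints of a chord to the right cannot increase its slope.

Summing over edges shows that replacing $\Psi(\lambda_vx_u)$ by $\Psi(\lambda_ux_u)$ does not increase the right side of (4). After this replacement it equals $\sum_u[\Psi(\lambda_ux_u)-\lambda_u]\ge\sum_ug_u$. ∎

To verify (b), we will use
$$1-e^{-(m-1)\theta}\ge\theta(1-1/m)\qquad(0\le\theta\le1,\ m>0). \tag{5}$$
This follows from $e^{-(m-1)\theta}\le1-\theta+\theta e^{1-m}\le1-\theta+\theta/m$.

**Remark 1.** Replace each node by $b$ pairwise nonadjacent copies and each edge by a complete bipartite graph. This *blow-up* multiplies $n$ and all degrees by $b$, and changes none of the reaches considered here. Every example in Sec. 3 can therefore be made to satisfy $s\ll n$.

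## 3 The Reach of a Sample of Friends

### 3.1 Case 1: Small Budgets

**Theorem 2.** If $(s+1)\Delta\le n$, then $r_Z(s)\ge r_X(s)$. For every $\varepsilon>0$, there are a connected graph and a budget with $s\Delta\le(1+\varepsilon)n$ and $r_Z(s)<r_X(s)$.

*Proof.* Apply Lemma 1 with $h=\varphi_s$, $g_u=\varphi_s(x_u)$ and $\lambda_u=x_u(1-x_u/s)^{s-1}$. The hypothesis gives $x_u\le s/(s+1)$. Condition (a) holds because $x(1-x/s)^{s-1}$ is nondecreasing on $[0,1]$.

For $x=x_u$, put $\theta=x/(1-x/s)\le1$. Then
$$(1-mx/s)_+^s=(1-x/s)^s\big(1-(m-1)\theta/s\big)_+^s\le(1-x/s)^se^{-(m-1)\theta}.$$
Thus (5) gives (b), and the first claim follows from (2).

For the second claim, fix rationals $1<a<b<1+\varepsilon$ and a small rational $\eta>0$. Take two classes of $n/2$ nodes, with degrees $a/t$ and $b/t$, such that every node has $\eta/t$ neighbors in the other class. For large $s$ and suitably divisible $n$, circulant graphs within and between the classes give a connected example.

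With $\delta=1/a-1/b$, the two values of $\rho$ are $1-\eta\delta$ and $1+\eta\delta$. The two values of $y_u$ are $a-a\eta\delta+2\eta^2\delta$ and $b+b\eta\delta-2\eta^2\delta$. Therefore
$$\lim_{s\to\infty}\big(r_Z(s)-r_X(s)\big)=\tfrac12\eta\delta\,(be^{-b}-ae^{-a})+O(\eta^2),$$
which is negative for small $\eta$. ∎

### 3.2 Case 2: Arbitrary Budgets

Let
$$\mathcal P=\{(1-me^{-\tau},\ 1-me^{-m\tau}):0\le m\le1,\ \tau\ge0\},$$
and let $F$ be the largest convex function on $[0,1]$ with $F(x)\le y$ for all $(x,y)\in\mathcal P$. The set $\mathcal P$ contains the diagonal, so (1) gives $c_*x\le F(x)\le x$. In particular, $F(0)=0$ and $F$ is nondecreasing.

**Theorem 3 (Friendship paradox for groups).** For every graph and every $s\ge1$,
$$r_Z(s)\ge\tfrac34\,r_X(s)\qquad\text{and}\qquad r_Z(s)\ge F\Big(\frac{s}{s+1}r_X(s)\Big)\ge\frac{s}{s+1}\,c_*\,r_X(s).$$
Conversely, for every $x\in(0,1)$, every $\varepsilon>0$ and all large $s$, some graph has $|r_X(s)-x|<\varepsilon$ and $r_Z(s)<F(x)+\varepsilon$. The infimum of $r_Z(s)/r_X(s)$ over connected graphs tends to $c_*$ as $s\to\infty$.

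*Proof.* **The bound 3/4.** By concavity and monotonicity,
$$\varphi_s(mx)\ge\min\{m,1\}\varphi_s(x)\ge\Big(1-\frac1{4m}\Big)\varphi_s(x).$$
Apply Lemma 1 with $h=\varphi_s$, $g_u=\frac34\varphi_s(x_u)$ and $\lambda_u=\frac14\varphi_s(x_u)$.

**The bound $F$.** Let $z_0=\frac1n\sum_u\varphi(x_u)\in(0,1)$. Write a supporting line of $F$ at $z_0$ as
$$\ell(z)=1-\Lambda-\beta(1-z).$$
Here $\beta\ge0$. Since $\ell(0)\le0$ and $\ell(1)\le1$, we also have $\Lambda\ge0$ and
$$z-\ell(z)\ge\Lambda z\qquad(0\le z\le1). \tag{6}$$
Put $\lambda_0(x)=xe^{-x}$ for $x\le1$ and $\lambda_0(x)=e^{-1}$ for $x>1$. Then $\lambda(x)=\min\{\Lambda,\lambda_0(x)\}$ is nondecreasing. We claim that
$$\varphi(mx)-\ell(\varphi(x))\ge\lambda(x)(1-1/m)\qquad(x,m>0). \tag{7}$$
The following four cases cover all possibilities.

1. *$m\le1$ and $\lambda(x)=\Lambda$.* The line lies below $\mathcal P$, so $\ell(1-me^{-x})\le1-me^{-mx}$. This rearranges to $e^{-mx}\le\Lambda/m+\beta e^{-x}$, which is (7).

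2. *$x\le1$, and either $m>1$ or $\lambda(x)=\lambda_0(x)$.* By (5), $\varphi(mx)-\varphi(x)\ge\lambda_0(x)(1-1/m)\ge\lambda(x)(1-1/m)$. Now use $\ell(\varphi(x))\le\varphi(x)$.

3. *$x>1$, $m\le1$ and $\lambda(x)=e^{-1}\le\Lambda$.* By (5), $\varphi(mx)\ge\varphi(m)\ge\varphi(1)+e^{-1}(1-1/m)$. Also $\ell(\varphi(x))\le1-\Lambda\le\varphi(1)$.

4. *$x>1$ and $m>1$.* Here $\varphi(mx)-\varphi(x)\ge e^{-x}(1-e^{1-m})\ge e^{-x}(1-1/m)$. By (6), $\varphi(x)-\ell(\varphi(x))\ge\Lambda(1-e^{-x})$. The sum is at least $\min\{1,\Lambda\}(1-1/m)$.

Apply Lemma 1 with $h=\varphi$, $g_u=\ell(\varphi(x_u))$ and $\lambda_u=\lambda(x_u)$. Together with (3), it gives
$$r_Z(s)\ge\frac1n\sum_u\varphi(y_u)\ge\ell(z_0)=F(z_0)\ge F\Big(\frac s{s+1}r_X(s)\Big).$$

**Sharpness.** Fix $m\in(0,1)$ and $\tau>0$. Put $k=\lfloor(s/\tau)^{1/3}\rfloor$ and $a=\lfloor mk\rfloor$. A *block* consists of $a$ inner nodes and $k-a$ outer nodes. Each inner node is adjacent to all other nodes of its block, and the outer nodes are mutually nonadjacent. Take $k^3$ blocks and add $k^2$ hubs, each adjacent to all outer nodes.

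This graph is connected and has $n=k^4+k^2$. As $s\to\infty$, we have $t\sim\tau/k$ and
$$\rho(\text{inner})=\frac{a-1}{k-1}+\frac{k-a}{a+k^2}\to m,\qquad \rho(\text{outer})=\frac a{k-1}+\frac{k^2}{(k-a)k^3}\to m.$$
So $x_u\to\tau$ and $y_u\to m\tau$ at inner nodes, while $x_u\to\infty$ at outer nodes. The proportions of inner nodes, outer nodes and hubs tend to $m$, $1-m$ and $0$. By (2) and (3),
$$r_X(s)\to1-me^{-\tau},\qquad\limsup r_Z(s)\le1-me^{-m\tau}. \tag{8}$$
This proves the claim about $c_*$.

Finally, $(x,F(x))$ is a limit of finite convex combinations of points of $\mathcal P$. We may take the weights $w_i$ positive and rational, with parameters $m_i\in(0,1)$ and $\tau_i>0$. Build the graph above for each $(m_i,\tau_i)$, using $w_is$ in place of $s$. Blow these graphs up until their sizes are proportional to the $w_i$, and take their disjoint union. The values $x_u$ and $y_u$ in each component are unchanged, so the limits in (8) combine with weights $w_i$. ∎

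In the extremal graph, the hubs absorb almost all nominations made by outer nodes, yet the hubs know no inner node. At the worst parameters, a uniform sample reaches about 85% of the population and a sample of friends reaches about 72%.

### 3.3 Longer Random Walks

Let $X^{(N)}$ be the endpoint of an $N$-step simple random walk started at $X$. Thus $X^{(1)}=Z$, and we set $X^{(\infty)}=Y$.

**Theorem 4.** For every integer $k\ge2$ there is a connected, non-bipartite graph such that, at $s=k^6$,
$$r_X(s)\ge\frac13\qquad\text{and}\qquad r_{X^{(N)}}(s)\le\frac4k\quad\text{for all }2\le N\le\infty.$$

*Proof.* Join a clique of $k^5$ nodes to $k^5$ *middle* nodes by a $k^3$-regular bipartite graph. Attach $k$ leaves to each middle node. Then $n=k^6+2k^5\le2s$, so $r_X(s)\ge1-e^{-1/2}>1/3$.

A step from a middle node goes to a leaf with probability at most $k^{-2}$. A step from the clique goes to a middle node with probability at most $k^{-2}$. Hence, from any initial distribution, the walk is at a leaf with probability at most $k^{-2}$ at each time $N\ge1$. It is then at a middle node with probability at most $2k^{-2}$ at each time $N\ge2$. By stationarity, this also holds for $Y$.

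The expected number of leaves reached is thus at most $s\cdot2k^{-2}\cdot k=2k^5$. There are only $2k^5$ other nodes. ∎

For one respondent, the paradox holds at every walk length [4]. For groups, one step is the only positive length at which it survives even up to a constant.

## 4 Statistical Analysis of Polling with Independent Labels

Let the labels $f(v)$ be independent Bernoulli($p$) variables, independent of the sample, with $\sigma^2=p(1-p)>0$. A *linear estimate* has the form $T=\sum_uw_uf(u)$, where $\sum_uw_u=1$ and the weights depend only on the graph and the sample. Its mean squared error is
$$\operatorname{MSE}\{T\}=\mathbb E(T-p)^2=\sigma^2\,\mathbb E\|w\|^2. \tag{9}$$
If the target is the realized fraction $\bar f=\frac1n\sum_uf(u)$, every such error decreases by exactly $\sigma^2/n$. The two targets therefore order linear estimates identically.

### 4.1 Averaging the Responses

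Let $q(v)$ be the average label in $\mathcal N(v)$, and let $T_U=\frac1s\sum_iq(U_i)$. In [1], $T_X$ is naive NEP, $T_Z$ is Algorithm 2, and $T_Y$ is the long-walk limit of Algorithm 1. If $\nu_U$ is the distribution of a uniform neighbor of $U$, expanding (9) gives
$$\operatorname{MSE}\{T_U\}=\frac{\sigma^2}s\Big(\mathbb E\frac1{d(U)}+(s-1)\|\nu_U\|^2\Big). \tag{10}$$
The proof of [1, Theorem 3] treats the responses as independent. It thereby omits the second term, which comes from shared labels.

**Theorem 5.**

(i) If $(s-1)\Delta\le n$, then $\operatorname{MSE}\{T_Y\}$ and $\operatorname{MSE}\{T_Z\}$ are at most $\operatorname{MSE}\{T_X\}$.

(ii) For all large $k$, there is a connected, non-bipartite graph with $n\sim k^4$, and a budget $s\sim k^3$, for which both errors are at least $\frac k{36}\operatorname{MSE}\{T_X\}$. The same lower bound holds for every linear estimate of the form $\sum_ia_iq(Z_i)$.

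*Proof.* (i) Put $\bar d=\mathbb E\,d(X)$. Since $\nu_Y(v)=d(v)/(n\bar d)$,
$$\|\nu_Y\|^2-\frac1n=\frac{\mathbb E(d(X)-\bar d)^2}{n\bar d^2}\le\frac\Delta n\,\mathbb E\frac{(d(X)-\bar d)^2}{d(X)\bar d^2}=\frac\Delta n\Big(\mathbb E\frac1{d(X)}-\mathbb E\frac1{d(Y)}\Big).$$
As $\|\nu_X\|^2\ge1/n$, (10) gives the claim for $Y$.

For $Z$, put $\xi=D^{-1/2}\mathbf 1$, $a=(I-\mathcal A)\xi$ and $b=(I-\mathcal A^2)\xi$. The distribution of $X^{(N)}$ is $\frac1nD^{1/2}\mathcal A^N\xi$, so (10) yields
$$\frac{sn}{\sigma^2}\big(\operatorname{MSE}\{T_Z\}-\operatorname{MSE}\{T_X\}\big)=-\xi^T(I-\mathcal A)\xi+\frac{s-1}n\sum_vd(v)(b_v^2-a_v^2).$$
We have $b_v^2-a_v^2\le\frac43(b_v-a_v/2)^2$ and $b-a/2=(I-\mathcal A)(\mathcal A+\frac12I)\xi$. Moreover, $(1-z)(z+\frac12)^2\le\frac12$ on $[-1,1]$, which contains the spectrum of $\mathcal A$. The sum over $v$ is therefore at most $\frac23\Delta\,\xi^T(I-\mathcal A)\xi$, and the claim follows.

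(ii) Let $K=k^2+1$, and take a clique indexed by the integers modulo $K$. For each residue $j$, add a *group* of $k$ middle nodes, all adjacent to the clique nodes $j+1,\dots,j+k$. Attach $k$ leaves to each middle node. Every non-leaf now has exactly half of its neighbors in the clique. We have $n=K(1+k+k^2)$, and we set $s=kK$.

The node $Z$ lies in the clique with probability at most $\mathbb P(X\text{ is not a leaf})\le1/k$. By symmetry within each of the three node types, every entry of $\nu_X$ is at most $1/(kK)$. Hence $\operatorname{MSE}\{T_X\}\le2\sigma^2/(kK)$.

The distribution $\nu_Y$ gives the clique mass $2/5$. By (9) and Jensen's inequality, $\operatorname{MSE}\{T_Y\}\ge\sigma^2\|\nu_Y\|^2\ge4\sigma^2/(25K)$.

Now sample $Z_1,\dots,Z_s$, and *mark* a middle node if one of its leaves is sampled. Each $Z_i$ is a leaf with probability at most $1/(2k)$. So the number of leaf samples attached to a given group is binomial with mean at most $1/2$. By Markov's inequality, at most $K$ nodes are marked with probability at least $1/2$. The probability that some group has more than $k/2$ marked nodes is at most $K2^{-k/2}$. For large $k$, both bounds on the marks hold together with probability at least $1/3$.

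On this event, define $z$ to be $2$ on the clique, $0$ on leaves and $1$ on marked nodes. On the unmarked nodes of each group, let $z$ be the constant in $[-1,0]$ that makes the group sum zero. Then $\|z\|^2\le6K$, and $z$ has average $1$ on every respondent's neighborhood.

Consequently, the weights $w$ of $\sum_ia_iq(Z_i)$ satisfy $\langle w,z\rangle=\sum_ia_i=1$. Cauchy–Schwarz gives $\|w\|^2\ge1/(6K)$, so the MSE is at least $\sigma^2/(18K)$. ∎

Thus even a pollster who knows the graph cannot repair $T_Z$ by reweighting the answers.

### 4.2 Counting Each Friend Once

We keep the respondents and change the question. The resulting poll needs the identities of the respondents' friends, but no further knowledge of $G$.

> **Algorithm 1: NEP without Double Counting**
>
> **Input:** independent copies $Z_1,\dots,Z_s$ of $Z$.
>
> 1. Start with $W=\emptyset$.
> 2. For $i=1,\dots,s$, ask $Z_i$ which of her friends lie outside $W$ and how many of these have label 1. Add these friends to $W$.
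> 3. Output $T^*$, the sum of the reported counts divided by $|W|$.

By (9), $\operatorname{MSE}\{T^*\}=\sigma^2\,\mathbb E(1/|C_Z|)$. Theorem 3 does not control this reciprocal moment. We need a friendship paradox for the friends who have not yet been counted.

**Lemma 6.** There is an inclusion-preserving map $W\mapsto\overline W\supseteq W$ on subsets of $V$, with $|\overline W|\le2|W|$, such that for every positive $J\ge20|W|$,
$$\mathbb E\min\{|\mathcal N(X)\setminus\overline W|,\,J\}\le\mathbb E\min\{20|\mathcal N(Z)\setminus W|,\,J\}. \tag{11}$$

*Proof.* Let $Q=\{v:\rho(v)\le1/4\}$. Call a set $B$ *closed* if every $u\notin B$ has fewer than $d(u)/2$ neighbors in $B\cap Q$. The set $V$ is closed, and so are intersections of closed sets. Hence $W$ has a smallest closed superset $\overline W$, and this map preserves inclusion.

The set $\overline W$ is obtained from $W$ by adding violating nodes one at a time. Each added node has at least half of its neighbors in $\overline W\cap Q$. Therefore
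$$\tfrac12|\overline W\setminus W|\le\sum_u\frac{e(u,\overline W\cap Q)}{d(u)}=\sum_{v\in\overline W\cap Q}\rho(v)\le\tfrac14|\overline W|,$$
which gives $|\overline W|\le2|W|$.

Put $H=\{v:d(v)\ge J/10\}$, $L=V\setminus H$ and $R=L\setminus\overline W$. Define
$$\Gamma=J\sum_{v\in H}\frac{e(v,H)}{d(v)},\qquad\Sigma=\sum_{v\in L}\rho(v)e(v,R),\qquad M=\sum_{u\in R}d(u).$$
For $v\in H$, we have $\min\{d(v),J\}\le Je(v,H)/d(v)+e(v,L)$. For $v\in L$, we have $|\mathcal N(v)\setminus\overline W|\le e(v,H)+e(v,R)$. Thus $n$ times the left side of (11) is at most
$$\Gamma+2e(H,L)+M.$$

On the right side, the minimum equals $J$ when $Z\in H$, because $d(Z)-|W|\ge J/20$. It is at least $10e(Z,R)$ when $Z\in L$. Also,
$$J\sum_{v\in H}\rho(v)=\Gamma+J\sum_{u\in L}\frac{e(u,H)}{d(u)}\ge\Gamma+10e(H,L).$$
So $n$ times the right side is at least $\Gamma+10e(H,L)+10\Sigma$. It remains to prove
$$M\le10\Sigma+8e(H,L). \tag{12}$$

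Let $\alpha_u=e(u,R)/d(u)$ and $\Sigma_R=\sum_{v\in R}\rho(v)e(v,R)$. Summing over ordered adjacent pairs within $R$, symmetrizing, and applying the AM–GM inequality gives
$$\sum_{(u,v)}\sqrt{\alpha_u\alpha_v}\le\sum_{(u,v)}\frac{e(v,R)}{d(u)}\le\Sigma_R,\qquad\sum_{(u,v)}\frac1{\sqrt{\alpha_u\alpha_v}}\le\sum_{(u,v)}\frac1{\alpha_u}\le M.$$
Since $1\le4z+1/(16z)$ for $z>0$, it follows that $e(R,R)\le4\Sigma_R+M/16$.

The set $R'=(L\cap\overline W)\setminus Q$ satisfies $e(R,R')\le4(\Sigma-\Sigma_R)$, because $\rho>1/4$ on $R'$. As $\overline W$ is closed,
$$\frac M2\le e(R,R)+e(R,R')+e(R,H)\le4\Sigma+\frac M{16}+e(H,L).$$
Hence $M\le\frac{16}7\big(4\Sigma+e(H,L)\big)$, which implies (12). ∎

The next proof exchanges one respondent at a time, in the spirit of the analysis of locally greedy algorithms [12].

**Theorem 7.** For every graph, every budget, and every linear estimate $T$ whose weights are supported on $C_X$,
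$$\operatorname{MSE}\{T^*\}\le42\operatorname{MSE}\{T\}.$$

*Proof.* By (9) and Cauchy–Schwarz, $\operatorname{MSE}\{T\}\ge\sigma^2\,\mathbb E(1/|C_X|)$. It suffices to show that $\mathbb E(1/|C_Z|)\le42\,\mathbb E(1/|C_X|)$. For $s=1$ this follows from Theorem 5(i), so assume $s\ge2$.

Take the two samples independent of each other, and put
$$W_i=\bigcup_{j\le i}\mathcal N(Z_j),\qquad V_i=\bigcup_{j>i}\mathcal N(X_j),\qquad B_i=40|W_i|+|\overline{W_i}\cup V_i|.$$
Then $B_0=|C_X|$ and $B_s\le42|C_Z|$. We show that $\mathbb E(1/B_i)\le\mathbb E(1/B_{i-1})$ for each $i$.

Condition on $W=W_{i-1}$ and $V_i$, which are independent of $X_i$ and $Z_i$. Let $b=40|W|+|\overline W\cup V_i|$. This is positive because $s\ge2$, and
$$B_{i-1}\le b+|\mathcal N(X_i)\setminus\overline W|,\qquad B_i\ge b+40|\mathcal N(Z_i)\setminus W|. \tag{13}$$
Define $\psi(j)=j/(b+j)$ and $\tilde\psi(j)=\min\{j/b,\psi(2j)\}$, so that $\psi(j)\le\tilde\psi(j)\le\psi(2j)$.

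The function $\tilde\psi$ is bounded, nondecreasing and concave. It vanishes at $0$ and is linear on $[0,b/2]$. It is therefore a nonnegative mixture of the functions $\min\{j,J\}$ with $J\ge b/2\ge20|W|$. Lemma 6 gives
$$\mathbb E\,\psi(|\mathcal N(X)\setminus\overline W|)\le\mathbb E\,\tilde\psi(20|\mathcal N(Z)\setminus W|)\le\mathbb E\,\psi(40|\mathcal N(Z)\setminus W|).$$
Since $1/(b+j)=(1-\psi(j))/b$, the claim follows from (13). ∎

The competitor $T$ may use the whole graph and the individual labels of all its respondents' friends. When no single respondent accounts for much of the reach, the optimal constant can be identified.

**Corollary 8.** Along any sequence of graphs and budgets with $\Delta\log n=o(n\,r_X(s))$, the estimates in Theorem 7 satisfy
$$\operatorname{MSE}\{T^*\}\le\big(1/c_*+o(1)\big)\operatorname{MSE}\{T\}.$$
The constant $1/c_*\approx1.172$ cannot be lowered.

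*Proof.* We use the self-bounding inequality of [13]. Let $g\ge0$ be a function of independent variables, and let $g_i$ be a function of all but the $i$th. If $0\le g-g_i\le1$ and $\sum_i(g-g_i)\le g$, then
$$\mathbb P\big(g\le(1-\varepsilon)\mathbb Eg\big)\le e^{-\varepsilon^2\mathbb Eg/2}\qquad(0<\varepsilon<1).$$
This applies to $g=|C_U|/\Delta$, with $g_i$ obtained by deleting the $i$th respondent. For $U\in\{X,Z\}$, we have $r_U\ge\frac34r_X$, so the probability is $o(1/n)$. Since $|C_U|\ge1$, this and Jensen's inequality give
$$\mathbb E\frac1{|C_U|}=\frac{1+o(1)}{n\,r_U(s)}. \tag{14}$$
Also $s\to\infty$, because $n\,r_X(s)\le s\Delta$. Theorem 3 now gives the bound.

For sharpness, fix a graph and budget $s$ from the construction leading to (8). Take $j$ disjoint copies and budget $js$. As $j\to\infty$, the hypothesis holds, and the reaches converge to the sums in (2) with $\varphi$ in place of $\varphi_s$. By (3) and (8), $r_Z/r_X$ can be made arbitrarily close to $c_*$. Let $T$ be the average label on $C_X$ and apply (14). ∎

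## 5 Discussion

**Intent polling.** The set $C_Z$ contains the $s$ uniform nodes who nominated the respondents. By (9), Algorithm 1 therefore never has larger error than asking $s$ independent uniform nodes for their own labels.

**One-hop seeding.** Suppose each sampled seed passes a message to each of its neighbors independently with probability $\gamma$, for one round. This only replaces $t$ by $\gamma s/n$ in (2). The lower bounds of Theorems 2 and 3 thus also hold for the expected number of recipients.

**What remains open.** The constant 42 is not optimized, and its best value lies between $1/c_*$ and 42. We also do not know whether the factor $s/(s+1)$ in Theorem 3 can be removed. The results of Sec. 4 assume independent labels, whereas those of Sec. 3 involve only the graph.

## 6 Conclusion

A group of random friends knows, on average, at least as many people as a group of random individuals until its size is about $n/\Delta$. Larger groups of friends can know fewer, but the asymptotic loss is at most $1-c_*\approx14.7\%$, and some graphs approach this loss. A second step of the walk destroys the guarantee. In polling, one-step sampling keeps a guarantee at every budget when each friend is counted once.
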